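\documentclass{scrarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\sing}{s}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Relaxation times via slow observables\\ of the two-point motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

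\begin{abstract}
Eberle and L\"orler showed that the $L^2$-relaxation time of a continuous-time Markov process with an invariant probability measure agrees, up to universal factors, with the inverse singular value gap of its two-point motion. Their proof goes through Wei's quantitative Gearhart--Pr\"uss theorem.

We give a short, direct proof based on a single test function, the square root of the Gramian of a normalised orbit. Its autocorrelation is bounded from below by the inequalities of Jensen, Bessel and Cauchy--Schwarz. No Fourier analysis and no weight function are needed. We obtain the same optimal exponential rate, and the constant in the upper bound for the relaxation time drops from $\pi+2$ to $5$.

\par\vspace\baselineskip
\noindent\textbf{Keywords:} Relaxation time; singular value gap; two-point motion; non-reversible; autocorrelation.\par
\noindent\textbf{MSC Subject Classification:} 60J25, 47D06, 47D07.
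\end{abstract}

\section{Introduction}

Fix a time-homogeneous Markov process on a Polish space $S$ together with an invariant probability measure $\mu$. As in \cite{EL}, its transition operators $(P_t)_{t\ge0}$ are taken to form a strongly continuous contraction semigroup on the real Hilbert space $L^2(\mu)$, with generator $\calL$. We write $L^2_0(\mu)$ for the subspace of mean-zero functions, leave aside the trivial case $L^2_0(\mu)=\{0\}$, and denote the operator norm of $P_t$ on this subspace by $\norm{P_t}_0$. The \emph{$L^2$-relaxation times} are
\[
    t_\rel(P,\varepsilon)\ =\ \inf\{t\ge0:\norm{P_t}_0\le\varepsilon\}
    \qquad\text{and}\qquad
    t_\rel(P)\ =\ t_\rel(P,e^{-1})\,.
\]

For a reversible process, $t_\rel(P)$ is the reciprocal of the spectral gap
\[
    \gap(\calL)\ =\ \inf\bigl\{\operatorname{Re}\lambda:\lambda\in\spec(-\calL|_{L_0^2(\mu)})\bigr\}\,.
\]
Without reversibility this identity fails. The \emph{singular value gap}
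\[
    \sing(\calL)\ =\ \inf\bigl\{\norm{\calL f}:f\in\dom(\calL)\cap L^2_0(\mu),\ \norm{f}=1\bigr\}
\]
of Chatterjee \cite{Cha} governs the relaxation of time averages, see also \cite{EL,Xu}. It does not bound $t_\rel(P)$ from above, because it is positive for a rotation of the circle.

Eberle and L\"orler \cite{EL} discovered that this defect disappears for the \emph{two-point motion}, a pair of independent copies of the process. Let $\calL^{(2)}$ be the generator of its semigroup $P^{(2)}_t=P_t\otimes P_t$ on $L^2(\mu\otimes\mu)$. Their main result \cite[Theorem~12]{EL} states that
\begin{equation}\label{eq:EL}
    \frac{1-e^{-1}}{\sing(\calL^{(2)})}\ \le\ t_\rel(P)\ \le\ \frac{\pi+2}{\sing(\calL^{(2)})}
    \qquad\text{and}\qquad
    t_\rel(P,\varepsilon)\ \le\ \frac{\pi+2\log(1/\varepsilon)}{\sing(\calL^{(2)})}
\end{equation}
for all $\varepsilon\in(0,1)$.

The difficulty lies in the upper bounds. In \cite{EL}, the complex test functions $f\otimes\overline f$ are used to bound $\calL-i\lambda$ from below uniformly in $\lambda\in\R$, and the rest of the work is done by Wei's quantitative Gearhart--Pr\"uss theorem \cite{Wei}. The proof of that theorem, given in the appendix of \cite{EL}, applies the vector-valued Fourier transform and Plancherel's identity to a weighted orbit. It then requires a $C^1$ weight glued together from two sine arcs and an exponential, and a sign analysis on several time intervals. Helffer and Sj\"ostrand \cite{HS} recover and generalise Wei's estimate, again by Plancherel's identity and an optimisation over weights.\medskip

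The purpose of this note is to prove \eqref{eq:EL} without this machinery. From an orbit $(P_af)_{0\le a\le t}$ that decays slowly, we construct a real observable $F$ of the two-point motion whose autocorrelation is non-negative and decays slowly as well. The integrated autocorrelation time of $F$ is at most $1/\sing(\calL^{(2)})$. Comparing these two facts takes one elementary integral and gives
\[
    \norm{P_t}_0\ \le\ \exp\Bigl(\frac32-\frac t2\sing(\calL^{(2)})\Bigr)\qquad\text{for all }t\ge 0\,,
\]
so that \eqref{eq:EL} holds with $3$ in place of $\pi$. Apart from elementary inequalities, we use only the singular value decomposition and the formula for the resolvent as a Laplace transform. The two-component method of \cite[Section~2.3]{EL}, which estimates singular value gaps in concrete models, is a separate topic and is not revisited here.

The construction of $F$ has several precursors. Taking the square root of a positive trace-class operator to obtain an almost invariant vector in a tensor square is a standard device for unitary representations, see Bekka \cite{Bek} and the underlying inequality of Powers and St{\o}rmer \cite{PS}. A root of a time integral along an orbit is also the key to Vogt's proof \cite{Vog} of Weis' theorem \cite{Weis} that the growth and spectral bounds of a positive semigroup on $L^p$ coincide. Coine, Laforge and Ricard \cite{CLR} recently extended that theorem to non-commutative $L^p$-spaces, which include the Hilbert--Schmidt operators. Equality of growth and spectral bounds is an asymptotic statement, whereas \eqref{eq:EL} needs an explicit prefactor. We obtain it by normalising the orbit and applying Jensen's inequality. Finally, inequality \eqref{eq:CS} below, which we prove directly, can also be derived from the concavity theorem of Wigner and Yanase \cite{WY}.\medskip

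Section~\ref{sec:results} contains the construction and the resulting bounds, and Section~\ref{sec:examples} illustrates them on the circle. The proofs are collected in Section~\ref{sec:proofs}.

\section{Slow observables and relaxation times}\label{sec:results}

\subsection{A slow observable of the two-point motion}\label{ssec:observable}

Let $t>0$, and let $f\in L^2_0(\mu)$ satisfy $\norm f=1$ and $P_tf\ne0$. Set $\theta=-\log\norm{P_tf}$. By contractivity, $e^{-\theta}\le\norm{P_af}\le1$ for $a\in[0,t]$, so the normalised orbit
\[
    u_a\ =\ P_af/\norm{P_af}\,,\qquad a\in[0,t],
\]
is well defined and continuous. The singular value decomposition \cite[Theorem~VI.17]{RS} of the Hilbert--Schmidt operator $\varphi\mapsto\int_0^t\varphi(a)u_a\diff a$ gives a finite or countable expansion
\begin{equation}\label{eq:svd}
    u_a\ =\ \sum_i\sigma_i\,\varphi_i(a)\,g_i\,,
\end{equation}
convergent in $L^2([0,t];L^2_0(\mu))$. Here $\sigma_i>0$, the $\varphi_i$ are orthonormal in $L^2([0,t])$, and the $g_i$ are orthonormal in $L^2_0(\mu)$.

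\begin{definition}
The \emph{slow observable} associated with $f$ and $t$ is
\[
    F\ =\ \sum_i\sigma_i\,g_i\otimes g_i\ \in\ L^2_0(\mu\otimes\mu)\,.
\]
\end{definition}

As an integral operator, $F$ is the square root of the Gramian $\int_0^tu_a\otimes u_a\diff a$. The reason for taking the root is that the $L^2$-norm of the Gramian depends on how quickly the orbit changes direction, while that of $F$ does not.

\begin{lemma}\label{lem:slow}
For $f$, $t$ and $\theta$ as above, we have $\norm F^2=t$ and $\langle F,P^{(2)}_rF\rangle\ge0$ for all $r\ge0$. Moreover,
\begin{equation}\label{eq:slow}
    \langle F,P^{(2)}_rF\rangle\ \ge\ (t-r)\exp\Bigl(-\frac{2\theta r}{t-r}\Bigr)\qquad\text{for all }r\in[0,t)\,.
\end{equation}
\end{lemma}

\subsection{Bounds for relaxation times}\label{ssec:bounds}

Integrating \eqref{eq:slow} over $r$ leads to the upper bound in the next theorem. The lower bound is the easy direction, and its proof follows \cite{EL}.

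\begin{theorem}\label{thm:main}
In the setting of the introduction, for every $t\ge0$,
\[
    1-t\sing(\calL^{(2)})\ \le\ \norm{P_t}_0\ \le\ \exp\Bigl(\frac32-\frac t2\sing(\calL^{(2)})\Bigr)\,.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
With the convention $1/0=\infty$, we have for every $\varepsilon\in(0,1)$
\[
    \frac{1-e^{-1}}{\sing(\calL^{(2)})}\ \le\ t_\rel(P)\ \le\ \frac{5}{\sing(\calL^{(2)})}
    \qquad\text{and}\qquad
    t_\rel(P,\varepsilon)\ \le\ \frac{3+2\log(1/\varepsilon)}{\sing(\calL^{(2)})}\,.
\]
In addition, $\gap(\calL)\ge\frac12\sing(\calL^{(2)})$.
\end{corollary}

\begin{remark}
Since $3<\pi$, these statements contain Theorem~12, the decay estimate~(13) and the spectral gap bound in Theorem~10 of \cite{EL}. The exponential rate in Theorem~\ref{thm:main} cannot be improved, see Example~\ref{ex:sharp}. We do not claim that the constant $3/2$ is optimal.
\end{remark}

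\section{Examples}\label{sec:examples}

We apply the construction to the processes of \cite[Examples~15 and~16]{EL}. Let $\mu$ be the uniform distribution on $\R/2\pi\Z$, and let $\calL f=\kappa f''+bf'$ with $\kappa\ge0$ and $b>0$.

\begin{example}[The slow observable on the circle]
For $f(x)=\sqrt2\cos x$, the normalised orbit is
\[
    u_a(x)\ =\ \cos(ba)\,\sqrt2\cos x\ -\ \sin(ba)\,\sqrt2\sin x\,.
\]
If $bt$ is a multiple of $2\pi$, then $\sigma_1=\sigma_2=\sqrt{t/2}$ and $F(x,y)=\sqrt{2t}\,\cos(x-y)$. Thus $F$ depends only on the relative position of the two copies, and $\calL^{(2)}F=-2\kappa F$ regardless of the drift. For $\kappa=0$, the construction returns a conserved quantity of the two-point motion.
\end{example}

\begin{example}[Optimality of the rate]\label{ex:sharp}
Let $b\ge2\kappa>0$. The orthonormal basis $e^{i(jx+ky)}$, $j,k\in\Z$, diagonalises $\calL^{(2)}$, with eigenvalues $-\kappa(j^2+k^2)+ib(j+k)$. Their modulus is at least $b$ if $j+k\ne0$, and equals $2\kappa j^2$ otherwise. Hence $\sing(\calL^{(2)})=2\kappa$, and
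\[
    \norm{P_t}_0\ =\ e^{-\kappa t}\ =\ \exp\Bigl(-\frac t2\sing(\calL^{(2)})\Bigr)\,.
\]
\end{example}

\section{Proofs for main results}\label{sec:proofs}

\subsection{Proofs for Section~\ref{ssec:observable}}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Taking norms in \eqref{eq:svd} gives
\begin{equation}\label{eq:unit}
    \sum_i\sigma_i^2\varphi_i(a)^2\ =\ \norm{u_a}^2\ =\ 1\qquad\text{for almost every }a\in[0,t]\,.
\end{equation}
Integrating over $a$, we find $\norm F^2=\sum_i\sigma_i^2=t$. By the definition of $F$,
\begin{equation}\label{eq:auto}
    \langle F,P^{(2)}_rF\rangle\ =\ \sum_{i,j}\sigma_i\sigma_j\langle P_rg_i,g_j\rangle^2\ \ge\ 0\,.
\end{equation}
To prove \eqref{eq:slow}, we fix $r\in[0,t)$ and estimate $J=\int_0^{t-r}\langle P_ru_a,u_{a+r}\rangle\diff a$ from both sides.

\emph{Lower bound on $J$.} The function $\ell(a)=-\log\norm{P_af}$ maps $[0,t]$ into $[0,\theta]$, so
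\[
    \int_0^{t-r}\bigl(\ell(a+r)-\ell(a)\bigr)\diff a\ =\ \int_{t-r}^t\ell(a)\diff a-\int_0^r\ell(a)\diff a\ \le\ \theta r\,.
\]
Since $P_ru_a=e^{\ell(a)-\ell(a+r)}u_{a+r}$, Jensen's inequality yields
\begin{equation}\label{eq:Jensen}
    J\ =\ \int_0^{t-r}e^{\ell(a)-\ell(a+r)}\diff a\ \ge\ (t-r)\exp\Bigl(-\frac{\theta r}{t-r}\Bigr)\,.
\end{equation}

\emph{Upper bound on $J$.} Let $c_{ij}=\int_0^{t-r}\varphi_i(a)\varphi_j(a+r)\diff a$. By Bessel's inequality, $\sum_jc_{ij}^2\le\int_0^{t-r}\varphi_i^2$ and $\sum_ic_{ij}^2\le\int_r^t\varphi_j^2$. Together with \eqref{eq:unit}, this shows that
\[
    \sum_{i,j}\sigma_i\sigma_jc_{ij}^2\ \le\ \frac12\sum_{i,j}(\sigma_i^2+\sigma_j^2)\,c_{ij}^2\ \le\ t-r\,.
\]
As \eqref{eq:svd} converges in $L^2$, we may insert it into $J$ to get $J=\sum_{i,j}\sigma_i\sigma_jc_{ij}\langle P_rg_i,g_j\rangle$. The Cauchy--Schwarz inequality and \eqref{eq:auto} now give
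\begin{equation}\label{eq:CS}
    J^2\ \le\ (t-r)\,\langle F,P^{(2)}_rF\rangle\,.
\end{equation}
Combining \eqref{eq:Jensen} and \eqref{eq:CS} proves \eqref{eq:slow}.
\end{proof}

\subsection{Proofs for Section~\ref{ssec:bounds}}

We abbreviate $s=\sing(\calL^{(2)})$. Recall the Laplace formula \cite[Theorem~II.1.10]{EN}: if $A$ generates a strongly continuous semigroup $(T_r)_{r\ge0}$ and $\int_0^\infty e^{-zr}T_rh\diff r$ exists for every $h$, then $z\notin\spec(A)$ and the integral equals $(z-A)^{-1}h$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} It suffices to bound $\norm{P_tf}=e^{-\theta}$ for $t>0$ and unit vectors $f\in L^2_0(\mu)$ with $P_tf\ne0$. Let $F$ be the associated slow observable. For $\delta>0$, the function $G=\int_0^\infty e^{-\delta r}P^{(2)}_rF\diff r$ has mean zero, lies in $\dom(\calL^{(2)})$, and solves $\delta G-\calL^{(2)}G=F$. Contractivity implies $\langle G,\calL^{(2)}G\rangle\le0$, and hence $\norm F\ge\norm{\calL^{(2)}G}\ge s\norm G$. Therefore
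\[
    s\int_0^\infty e^{-\delta r}\langle F,P^{(2)}_rF\rangle\diff r\ =\ s\,\langle F,G\rangle\ \le\ \norm F^2\ =\ t\,.
\]
By Lemma~\ref{lem:slow}, we may discard the range $r\ge t$ and insert \eqref{eq:slow}. We then let $\delta\downarrow0$, substitute $x=r/(t-r)$, and use $1+x\le e^x$:
\[
    t\ \ge\ s\int_0^t(t-r)\exp\Bigl(-\frac{2\theta r}{t-r}\Bigr)\diff r
    \ =\ st^2\int_0^\infty\frac{e^{-2\theta x}}{(1+x)^3}\diff x
    \ \ge\ \frac{st^2}{2\theta+3}\,.
\]
Thus $\theta\ge(st-3)/2$, which is the asserted bound.

\emph{Lower bound.} The space $L^2_0(\mu\otimes\mu)$ is the orthogonal sum of $L^2_0(\mu)\otimes L^2(\mu)$ and $1\otimes L^2_0(\mu)$. Both summands are invariant under $P^{(2)}_t$, which has norm at most $\norm{P_t}_0$ on each of them. Every mean-zero unit vector $G\in\dom(\calL^{(2)})$ therefore satisfies
\[
    1-\norm{P_t}_0\ \le\ \norm{P^{(2)}_tG-G}\ =\ \Bigl\lVert\int_0^tP^{(2)}_r\calL^{(2)}G\diff r\Bigr\rVert\ \le\ t\,\norm{\calL^{(2)}G}\,.
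\]
Taking the infimum over $G$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:main}, the inequality $\norm{P_t}_0\le\varepsilon$ forces $st\ge1-\varepsilon$, and it holds as soon as $st\ge3+2\log(1/\varepsilon)$. This gives the bounds on the relaxation times, including the case $s=0$. If $\operatorname{Re}\lambda<s/2$, then $\int_0^\infty e^{\lambda r}P_rh\diff r$ converges for every $h$ in the complexification of $L^2_0(\mu)$. By the Laplace formula, $\lambda\notin\spec(-\calL|_{L^2_0(\mu)})$, and so $\gap(\calL)\ge s/2$.
\end{proof}

\end{document}
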